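# EVERYWHERE DEFINED MAXIMALLY MONOTONE OPERATORS WITH UNIFORMLY DISCRETE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of fully Hölderian stable minima, Zheng, Zhu, and Ng [*SIAM J. Optim.*, 28 (2018), pp. 2601–2624] proved a local maximality lemma in Hilbert spaces and left open whether every maximally monotone operator is locally maximally monotone. We show that local maximality can fail at every point even when the operator is bounded, single valued, and everywhere defined. For each $\kappa\in(0,1)$, every separable Banach space $X$ containing $\ell_1$ carries a norm-to-weak\* continuous monotone mapping $T$ into the dual unit ball such that $\|T(x)-T(y)\|\ge2\kappa$ whenever $x\ne y$. The family of its values is even equivalent to the unit vector basis of $\ell_1(X)$, and this stronger property characterizes the nonzero separable spaces containing $\ell_1$. On every separable nonreflexive space, the same method gives a bounded, everywhere defined, maximally monotone mapping with $T(0)=0$ and $\|T(x)\|\ge1$ for all $x\ne0$. Finally, all maximally monotone linear relations on a Banach space are locally maximally monotone if and only if the space is quasi-reflexive.

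**Key words.** local maximal monotonicity, tilt perturbation, discrete graph, spaces containing $\ell_1$, quasi-reflexive space

**AMS subject classifications.** 47H05, 49J53, 46B10, 90C31

## 1. Introduction.

Given a real Banach space $X$ and a maximally monotone multifunction $T:X\rightrightarrows X^*$, consider the tilt-perturbed inclusion
$$u^*\in T(x),\tag{1.1}$$
where $(x,u^*)$ is close to a point $(\bar x,\bar x^*)$ of the graph $\operatorname{gph}(T)$. A local analysis of (1.1) sees only a small piece of the graph, and one wants this piece to inherit maximality. Local maximality was used by Poliquin and Rockafellar [14] in their work on tilt stability. Following Zheng, Zhu, and Ng [18], *$T$ is called locally maximally monotone at $(\bar x,\bar x^*)$ if each neighborhood of this point contains a neighborhood $V$ of it such that no monotone subset of $V$ properly contains $\operatorname{gph}(T)\cap V$.* (Fitzpatrick and Phelps [4] use the same name for a different property, which involves unbounded sets $X\times W$.)

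In [18, section 2] it is left open whether every maximally monotone operator has this property, and a substitute is proved. Let $J:=\partial(\frac12\|\cdot\|^2)$. After a translation, [18, Lemma 2.2] reads as follows: *if $X$ is a Hilbert space, $r,\sigma>0$, and $0<\delta\le r\sigma$, then*
$$\operatorname{gph}\big(T+\sigma J(\cdot-\bar x)\big)\cap\big(B(\bar x,r)\times B(\bar x^*,\delta)\big)\tag{1.2}$$
*is a maximal monotone subset of $B(\bar x,r)\times B(\bar x^*,\delta)$.* This lemma underlies the Hilbert space characterizations of fully stable $(q,s)$-minima in [18, Theorem 4.2]. The standing assumption of [18] is only that $X$ is an Asplund space, so it is natural to ask how far the lemma extends.

In reflexive spaces, local maximality was obtained by Khanh, Khoa, Mordukhovich, and Phat [10, Theorem 3.3] through a local Minty theorem. In nonreflexive spaces several global pathologies are known. Gossez [5] found a maximally monotone operator whose range has nonconvex closure, and further pathological operators were constructed in [1]. In 2026, Yang [17] disproved Rockafellar's sum conjecture, and Boţ [2] simplified the example. The basic operators of [2, 17] have disconnected graphs because their domains split into two separated parts. It is also classical that the Gâteaux derivative of a convex function can be nowhere norm continuous (cf. [13]), but subdifferentials of continuous convex functions are locally maximally monotone (Proposition 2.1).

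In this paper we show that the graph can consist entirely of isolated points although the domain is the whole space. Our main result, Theorem 4.2, says that *if $X$ is separable and contains an isomorphic copy of $\ell_1$, then for each $\kappa\in(0,1)$ there is a single-valued maximally monotone mapping $T$ from $X$ into the unit ball of $X^*$ such that*
$$\Big\|\sum_{i=1}^m c_iT(x_i)\Big\|\ge\kappa\sum_{i=1}^m|c_i|\tag{1.3}$$
*for all $m\in\mathbb N$, all distinct $x_1,\dots,x_m\in X$, and all $c_1,\dots,c_m\in\mathbb R$.* In particular, any two values are at distance at least $2\kappa$, while the ball containing them has diameter $2$. For each $\bar x^*$ in the range, (1.1) has exactly one solution when $u^*=\bar x^*$ and none when $0<\|u^*-\bar x^*\|<2\kappa$. That the dual of such a space contains an $\ell_1$-family of the cardinality of the continuum goes back to Pełczyński [12] and Hagler [6]. The point here is that a monotone mapping can parametrize such a family.

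On Asplund spaces, an everywhere defined maximally monotone operator is locally maximally monotone at generic points (Proposition 2.2). An isolated point can nevertheless occur in every separable nonreflexive space, including the Asplund space $c_0$ (Theorem 4.1). In such spaces the set (1.2) can be a singleton for any prescribed $r,\sigma,\delta$. For linear relations the dividing line is different: the question of [18] has a positive answer for all of them exactly when $X^{**}/X$ is finite dimensional (Theorem 5.1).

Section 2 collects notation and sufficient conditions for local maximality. Section 3 gives a method for producing monotone mappings from approximate maximizers. Section 4 applies it to construct the everywhere defined examples, and section 5 treats linear relations.

## 2. Preliminaries.

Throughout, $X$ is a nonzero real Banach space, identified with a subspace of $X^{**}$. Its closed unit ball is $B_X$, and $B(x,r)$ denotes an open ball. We equip $E:=X\times X^*$ with the maximum norm. For $a=(x,x^*)$ and $b=(y,y^*)$ in $E$, put
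$$Q(a):=\langle x^*,x\rangle\quad\text{and}\quad[a,b]:=\langle x^*,y\rangle+\langle y^*,x\rangle,$$
so that $Q(a+b)=Q(a)+[a,b]+Q(b)$. A point $b$ is *related* to $G\subset E$ if $Q(a-b)\ge0$ for all $a\in G$. Thus $G$ is monotone if all its points are related to it, and maximally monotone if in addition no other point is.

Two elementary facts will be used without comment. First, a norm-to-weak\* continuous monotone mapping $T:X\to X^*$ is maximally monotone. Indeed, if $(u,u^*)$ is related to its graph, then $\langle T(u+th)-u^*,h\rangle\ge0$ for all $h\in X$ and $t>0$, and letting $t\downarrow0$ gives $u^*=T(u)$. Second, local maximality fails at every isolated point $(\bar x,\bar x^*)$ of a graph, because each $(\bar x+h,\bar x^*)$ is related to $\{(\bar x,\bar x^*)\}$.

We also use Helly's lemma: if $Z$ is a Banach space, $\zeta\in Z^{**}$, and $F\subset Z^*$ is finite, then some $z\in Z$ with $\|z\|\le\|\zeta\|+1$ agrees with $\zeta$ on $F$.

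**LEMMA 2.1.** *Let $T$ be maximally monotone. Suppose that there is $C>0$ such that, for every $b\notin\operatorname{gph}(T)$ and every $r>d(b,\operatorname{gph}(T))$,*
$$\exists\,a\in\operatorname{gph}(T)\quad\text{with}\quad\|a-b\|\le Cr\quad\text{and}\quad Q(a-b)<0.\tag{2.1}$$
*Then $T$ is locally maximally monotone at every point of its graph.*

*Proof.* Let $U$ be an open neighborhood of a graph point. Put $G:=\operatorname{gph}(T)\cap U$, and let $H$ be the set of points of $U\setminus G$ that are related to $G$. The set $G\cup H$ is closed in $U$, and by (2.1) no point of $G$ is a limit of points of $H$. Hence $V:=U\setminus H$ is open. It contains $G$ as a maximal monotone subset. □

Following Simons [15], a maximally monotone $T$ is *quasidense* if, for every $(u,u^*)\in E$,
$$\inf_{(x,x^*)\in\operatorname{gph}(T)}\Big\{\tfrac12\|x-u\|^2+\tfrac12\|x^*-u^*\|^2+\langle x^*-u^*,x-u\rangle\Big\}=0.$$
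Maximally monotone operators on reflexive spaces are quasidense, and so are subdifferentials of proper lower semicontinuous convex functions on arbitrary Banach spaces (see [15]). The next two propositions are simple consequences of known results; for the reflexive case of the first, see [10]. They limit what a counterexample can look like.

**PROPOSITION 2.1.** *A quasidense maximally monotone operator $T$ is locally maximally monotone at every point of its graph.*

*Proof.* Let $0<d:=d(b,\operatorname{gph}(T))<r$. After a translation, $0\in\operatorname{gph}(T)$ and $\|b\|<r$. Choose $a\in\operatorname{gph}(T)$ with
$$\tfrac12(\rho_1^2+\rho_2^2)+Q(a-b)<\tfrac12d^2,$$
where $\rho_1,\rho_2$ are the norms of the components of $a-b$. Since $\max\{\rho_1,\rho_2\}\ge d$, we have $Q(a-b)<0$. Moreover,
$$0\le Q(a)=Q(a-b)+[a-b,b]+Q(b)\le\tfrac32r^2-\tfrac12(\rho_1^2+\rho_2^2)+r(\rho_1+\rho_2).$$
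Thus $(\rho_1-r)^2+(\rho_2-r)^2\le5r^2$, and (2.1) holds with $C=4$. □

**PROPOSITION 2.2.** *Let $X$ be an Asplund space and let $T$ be maximally monotone with domain $X$. Then, for all $\bar x$ in a dense $G_\delta$ subset of $X$, the set $T(\bar x)$ is a singleton $\{\bar x^*\}$ and $T$ is locally maximally monotone at $(\bar x,\bar x^*)$.*

*Proof.* By Kenderov's theorem [9] (see also [13]), $T$ is single valued and norm-to-norm upper semicontinuous at each point $\bar x$ of a dense $G_\delta$ set. Given $\varepsilon>0$, take $r\in(0,\varepsilon)$ with $T(B(\bar x,r))\subset B(\bar x^*,\varepsilon)$, and put $V:=B(\bar x,r)\times B(\bar x^*,\varepsilon)$.

Let $(u,u^*)\in V$ be related to $\operatorname{gph}(T)\cap V$, and let $(y,y^*)\in\operatorname{gph}(T)$. Choose $t\in(0,1)$ with $z:=u+t(y-u)\in B(\bar x,r)$, and take $z^*\in T(z)$. Then $\langle y^*-z^*,y-u\rangle\ge0$ and $\langle z^*-u^*,y-u\rangle\ge0$. Adding these inequalities shows that $(u,u^*)$ is related to the whole graph, so it belongs to the graph. □

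## 3. Monotone averages of approximate maximizers.

Let $\mathcal N:=\mathbb N^{\mathbb N}$ carry the product topology. For $\beta\in\mathcal N$, write $\beta|k:=(\beta_1,\dots,\beta_k)$, with $\beta|0$ the empty word $\emptyset$. A family of affine functions
$$A_\beta(x)=\langle a_\beta^*,x\rangle+\alpha_\beta\qquad(\beta\in\mathcal N)$$
is called *admissible* if $\sup_\beta\|a_\beta^*\|<\infty$, $\sup_\beta\alpha_\beta<\infty$, and $\beta\mapsto A_\beta(x)$ is continuous for each $x\in X$. For a finite word $t$, the function
$$\varphi_t(x):=\sup\{A_\beta(x):\beta\text{ begins with }t\}$$
is then finite, convex, and Lipschitz. As usual, $\partial_\varepsilon$ denotes the $\varepsilon$-subdifferential of convex analysis.

Slopes of exact maximizers of $\beta\mapsto A_\beta(x)$ depend monotonically on $x$, but exact maximizers need not exist. We take instead the *first* index at which a given level is reached, and average over the level. On an interval this produces the increments of a running maximum, and Step 2 below is a version of the familiar monotonicity inequality for Skorokhod reflection (cf. Tanaka [16]). We insert auxiliary letters so that the error at the $k$th choice can be prescribed separately for each $k$.

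**LEMMA 3.1.** *Let $\{A_\beta\}$ be admissible and let $\{\eta_k\}\subset(0,+\infty)$. Then there is a mapping $\vartheta:X\times(0,1)\to\mathcal N$, Borel in the second variable, with the following properties.*

(i) *If $\beta=\vartheta(x,s)$, then $\varphi_{\beta|k}(x)>\varphi_{\beta|(k-1)}(x)-\eta_k$ for all $k\in\mathbb N$.*

(ii) *For each $x$, the mapping $\vartheta(\cdot,s)$ is continuous at $x$ for all but countably many $s$.*

(iii) *The mapping $T:X\to X^*$ defined by*
$$\langle T(x),h\rangle:=\int_0^1\langle a^*_{\vartheta(x,s)},h\rangle\,ds\qquad\forall h\in X\tag{3.1}$$
*is monotone and norm-to-weak\* continuous, and $T(x)\in\partial_{\eta_1}\varphi_\emptyset(x)$ for all $x$.*

*Proof.* Decreasing the $\eta_k$ if necessary, we assume that each $N_k:=\eta_k/\eta_{k+1}$ is an integer greater than $1$. Let $\Omega$ be the set of sequences
$$\omega=(\beta_1,j_1,\beta_2,j_2,\dots),\qquad\beta_k\in\mathbb N,\quad j_k\in\{1,\dots,N_k\},$$
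with the product topology and the lexicographic order $\preceq$. Define
$$v(x,\omega):=A_\beta(x)-\sum_{k=1}^\infty(N_k-j_k)\eta_{k+1}.$$
The $k$th term of the series lies in $[0,\eta_k-\eta_{k+1}]$, so $v(x,\cdot)$ is continuous.

For a finite initial word $w$, let $m_w(x)$ be the supremum of $v(x,\omega)$ over all $\omega$ beginning with $w$. If the $\beta$-letters of $w$ form the word $t$ and its $j$-letters are $j_1,\dots,j_l$, then
$$m_w(x)=\varphi_t(x)-\sum_{k\le l}(N_k-j_k)\eta_{k+1}.\tag{3.2}$$
Write $\varphi:=\varphi_\emptyset=m_\emptyset$.

*Step 1: the selection.* Fix $(x,s)$ and put $\lambda:=\varphi(x)-\eta_1s$. Starting from the empty word, extend each word $w$ with $m_w(x)>\lambda$ by the least letter $i$ such that $m_{wi}(x)>\lambda$. Such a letter exists because $m_w=\sup_im_{wi}$. This defines $\omega(x,s)\in\Omega$. Let $\vartheta(x,s)$ be the sequence of its $\beta$-letters.

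Let $w_n$ consist of the first $n$ letters of $\omega(x,s)$, and put $e_n:=m_{w_n}(x)-\lambda$. These numbers are positive and nonincreasing. We claim that
$$e_{2k-2}\le\eta_k\qquad\forall k\in\mathbb N.\tag{3.3}$$
For $k=1$ we have $e_0=\eta_1s<\eta_1$. Suppose that (3.3) holds for $k$. By (3.2),
$$e_{2k}=e_{2k-1}-(N_k-j_k)\eta_{k+1}.$$
If $j_k=1$, then $e_{2k}\le\eta_k-(N_k-1)\eta_{k+1}=\eta_{k+1}$. If $j_k>1$, then the letter $j_k-1$ was rejected, which means that $e_{2k}-\eta_{k+1}\le0$. This proves (3.3). Assertion (i) follows, since
$$\varphi_{\beta|(k-1)}(x)-\varphi_{\beta|k}(x)=e_{2k-2}-e_{2k-1}<\eta_k.$$

By continuity of $v(x,\cdot)$, we have $m_{w_n}(x)\to v(x,\omega(x,s))$. Since $e_n\to0$,
$$v(x,\omega(x,s))=\varphi(x)-\eta_1s.\tag{3.4}$$
Every sequence strictly preceding $\omega(x,s)$ begins with a rejected word. Therefore
$$\omega'\preceq\omega(x,s)\ \Longrightarrow\ v(x,\omega')\le\varphi(x)-\eta_1s.\tag{3.5}$$

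Whether $\omega(x,s)$ begins with a given word is decided by finitely many conditions of the form $m_w(x)-\varphi(x)+\eta_1s>0$ or $\le0$. Hence $\omega(x,\cdot)$ is Borel. For fixed $x$ and all but countably many $s$, none of these expressions vanishes. As they are continuous in $x$, (ii) follows. The function $\beta\mapsto\langle a^*_\beta,h\rangle=A_\beta(h)-A_\beta(0)$ is bounded and continuous. Thus (3.1) defines an element of $X^*$, and $T$ is norm-to-weak\* continuous by (ii) and dominated convergence.

*Step 2: monotonicity.* For $x,y\in X$, let $P(x,y)$ be the Lebesgue measure of the Borel set
$$\{(s,s')\in(0,1)^2:\ \omega(y,s')\preceq\omega(x,s)\}.$$
Since the order is total,
$$P(x,y)+P(y,x)\ge1.\tag{3.6}$$
By (3.5), for each $\omega'$ the set of $s$ with $\omega'\preceq\omega(x,s)$ has measure at most the nonnegative number $(\varphi(x)-v(x,\omega'))/\eta_1$. Taking $\omega'=\omega(y,s')$ and integrating gives
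$$\int_0^1v(x,\omega(y,s'))\,ds'\le\varphi(x)-\eta_1P(x,y).$$
Since $v(x,\omega)-v(y,\omega)=\langle a^*_\beta,x-y\rangle$, equality (3.4) shows that the left-hand side is $\varphi(y)-\frac12\eta_1+\langle T(y),x-y\rangle$. Hence
$$\langle T(y),x-y\rangle\le\varphi(x)-\varphi(y)+\eta_1\big(\tfrac12-P(x,y)\big).\tag{3.7}$$
In particular, $T(y)\in\partial_{\eta_1}\varphi(y)$. Adding (3.7) to the same inequality with $x$ and $y$ interchanged, and using (3.6), we obtain $\langle T(y)-T(x),x-y\rangle\le0$. □

## 4. Isolated points and uniformly discrete graphs.

In this section $X$ is separable. We fix a sequence $\{d_i^*\}\subset B_{X^*}$ such that $\|x\|=\sup_i\langle d_i^*,x\rangle$ for all $x\in X$. The first application of Lemma 3.1 produces one isolated point.

**THEOREM 4.1.** *For a separable Banach space $X$, the following statements are equivalent:*

(i) *$X$ is not reflexive.*

(ii) *There is a norm-to-weak\* continuous monotone mapping $T:X\to X^*$ with bounded range such that $T(0)=0$ and $\|T(x)\|\ge1$ for all $x\ne0$.*

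*Proof.* Under (ii), the origin is an isolated point of a maximally monotone graph, so (i) follows from Proposition 2.1.

Suppose that (i) holds. Take $\xi\in X^{**}\setminus X$ with $\|\xi\|=1$, and $\tau\in X^{***}$ vanishing on $X$ with $\tau(\xi)=2$. By Helly's lemma, there is a bounded sequence $\{f_n\}\subset X^*$ such that $\xi(f_n)=2$ and $f_n$ vanishes on the first $n$ terms of a fixed dense sequence in $X$. Hence $f_n\to0$ weak\*.

Let $\mathbf 1:=(1,1,\dots)$ and $A_{\mathbf 1}:=0$. For each $k$, label the pairs $(n,i)\in\mathbb N^2$ with $n\ge k$ by the integers $2,3,\dots$. If the first letter of $\beta$ different from $1$ is $\beta_k$, and this letter labels $(n,i)$, put
$$A_\beta(x):=\langle f_n+2^{-k}d_i^*,x\rangle-2\cdot4^{-k}.$$
The function $\beta\mapsto A_\beta(x)$ is locally constant away from $\mathbf 1$, and it is continuous at $\mathbf 1$ because $f_n\to0$ weak\*. The family is therefore admissible. Let $\vartheta$ and $T$ be given by Lemma 3.1 with $\eta_k=4^{-k}$. The range of $T$ is bounded by (3.1).

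If $\beta$ first differs from $\mathbf 1$ at position $k$, then $\varphi_{\beta|(k-1)}(0)=0$ and $\varphi_{\beta|k}(0)=-2\cdot4^{-k}$. By Lemma 3.1(i), such a $\beta$ is never selected at $x=0$. Thus $\vartheta(0,s)=\mathbf 1$ for all $s$, and $T(0)=0$.

Now let $x\ne0$, and put $h_k:=\sup_{n\ge k}\langle f_n,x\rangle\ge0$. Then
$$\varphi_{\mathbf 1|(k-1)}(x)\ge h_k+2^{-k}\|x\|-2\cdot4^{-k}\quad\text{and}\quad\varphi_{\mathbf 1|k}(x)\le h_k+2^{-k-1}\|x\|.$$
If $\vartheta(x,s)=\mathbf 1$, Lemma 3.1(i) would give $2^{-k-1}\|x\|<3\cdot4^{-k}$ for all $k$, which is impossible. Hence $T(x)$ is a countable convex combination, convergent in norm, of the functionals $f_n+2^{-k}d_i^*$. Since $\xi\ge\frac32$ on each of them, $\|T(x)\|\ge\xi(T(x))\ge\frac32$. □

To isolate all points at once, we record a piece of information about $x$ at every stage of the selection. The next lemma provides room for these records.

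Let $\theta>0$ and let $\{e_{k,n}\}_{k,n\in\mathbb N}\subset B_X$ satisfy
$$\Big\|\sum c_{k,n}e_{k,n}\Big\|\ge\theta\sum|c_{k,n}|\tag{4.1}$$
for all finitely supported scalars. The set
$$K:=\{z^*\in B_{X^*}:|\langle z^*,e_{k,n}\rangle|=\theta\ \text{ for all }k,n\}$$
is compact and metrizable in the weak\* topology, and we fix a compatible metric. By (4.1) and the Hahn–Banach theorem, the continuous mapping
$$\pi:K\to\Sigma:=\{-1,1\}^{\mathbb N\times\mathbb N},\qquad\pi(z^*):=\big(\theta^{-1}\langle z^*,e_{k,n}\rangle\big)_{k,n},$$
is onto.

A *cube of rank $k\ge0$* is a subset of $\Sigma$ obtained by prescribing all coordinates in the rows $1,\dots,k$ and finitely many other coordinates. A compact set $L\subset K$ is *$k$-minimal* if $\pi(L)$ is a cube of rank $k$ and no proper compact subset of $L$ has the same image. Every compact set that $\pi$ maps onto a cube of rank $k$ contains a $k$-minimal set with the same image. This is the usual application of Zorn's lemma: by compactness, the intersection of a chain of such sets still meets the fiber over each point of the cube.

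**LEMMA 4.1.** *Let $L$ be $(k-1)$-minimal, let $O$ be a nonempty relatively open subset of $L$, and let $\gamma\in\{-1,1\}$. Then $O$ contains a $k$-minimal set $L'$ such that*
$$\lim_{n\to\infty}\langle z^*,e_{k,n}\rangle=\theta\gamma\qquad\forall z^*\in L'.$$

*Proof.* By minimality, $\pi(L\setminus O)$ is a proper closed subset of the cube $\pi(L)$. Prescribing finitely many further coordinates, we obtain a cube of rank $k-1$ inside $\pi(L)$ that misses $\pi(L\setminus O)$. Only finitely many coordinates of row $k$ have been prescribed so far. Give the value $\gamma$ to all the others in that row, and call the resulting cube of rank $k$ $W$. The compact set $L\cap\pi^{-1}(W)$ lies in $O$ and is mapped onto $W$. Any $k$-minimal subset of it has the required property. □

We need two classical theorems. By James [8], if $X$ contains an isomorphic copy of $\ell_1$, then for every $\theta\in(0,1)$ there is a family in $B_X$ satisfying (4.1). By Odell and Rosenthal [11], if a separable space $X$ contains no such copy, then every element of $X^{**}$ is the weak\* limit of a sequence in $X$.

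**THEOREM 4.2.** *For a nonzero separable Banach space $X$, the following statements are equivalent:*

(i) *$X$ contains an isomorphic copy of $\ell_1$.*

(ii) *For every $\kappa\in(0,1)$ there is a norm-to-weak\* continuous monotone mapping $T:X\to B_{X^*}$ satisfying (1.3).*

(iii) *For some $\kappa>0$ there is a maximally monotone mapping $T:X\to X^*$ satisfying (1.3).*

*Every mapping in* (ii) *is maximally monotone, satisfies $\|T(x)-T(y)\|\ge2\kappa$ for $x\ne y$, and is locally maximally monotone at no point of its graph.*

*Proof.* The last assertion and (ii)⇒(iii) follow from (1.3) and the two elementary facts in section 2.

Suppose that (iii) holds. By (1.3) and the Hahn–Banach theorem, every function $X\to\{-1,1\}$ has the form $\xi\circ T$ with $\xi\in X^{**}$. Thus the cardinality of $X^{**}$ exceeds that of the continuum, and (i) follows from the Odell–Rosenthal theorem.

It remains to prove (i)⇒(ii). Choose $\varepsilon>0$ with $(1-2\varepsilon)/(1+\varepsilon)\ge\kappa$, and a family in $B_X$ satisfying (4.1) with $\theta=1-\varepsilon$.

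*Step 1: the affine family.* Let $D$ be the rational linear span of $\{d_i^*\}$. Let $\Psi$ be the countable set of functions $\langle g,\cdot\rangle+c$ with $g\in D$ and $c$ rational. Enumerate the nonempty finite subsets of $\Psi\times\{-1,1\}$ as $F_1,F_2,\dots$, and put
$$M_k(x):=\max\{\psi(x):(\psi,\gamma)\in F_k\}.$$
Choose $\delta_k>0$ so that $\delta_k(\|g\|+|c|)\le2^{-k}\varepsilon$ for every function $\langle g,\cdot\rangle+c$ occurring in $F_k$.

We attach a $k$-minimal set $K_t$ to each word $t$ of length $k$. Let $K_\emptyset$ be any $0$-minimal set. Suppose that $t$ has length $k-1$ and that $K_t$ is defined. Take a countable base of $K_t$ consisting of nonempty relatively open sets of diameter at most $1/k$. Enumerate by $i\in\mathbb N$, with repetitions if necessary, all triples $(O,\psi,\gamma)$ with $O$ in this base and $(\psi,\gamma)\in F_k$. For the $i$th triple, let $K_{ti}\subset O$ be given by Lemma 4.1, and put $\psi_{ti}:=\psi$ and $\gamma_{ti}:=\gamma$.

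For $\beta\in\mathcal N$, the nested compact sets $K_{\beta|k}$ have exactly one common point $z_\beta^*$. The mapping $\beta\mapsto z^*_\beta$ is weak\* continuous, and
$$\lim_{n\to\infty}\langle z_\beta^*,e_{k,n}\rangle=\theta\gamma_{\beta|k}\qquad\forall k\in\mathbb N.\tag{4.2}$$
Define
$$A_\beta(x):=\langle z^*_\beta,x\rangle+\sum_{k=1}^\infty\delta_k\psi_{\beta|k}(x).$$
For each $x$ the series converges uniformly in $\beta$. The family is admissible, and
$$\|a^*_\beta-z^*_\beta\|\le\varepsilon.\tag{4.3}$$
Let $\vartheta$ and $T$ be given by Lemma 3.1 with $\eta_k=\delta_k$. Then $\|T(x)\|\le1+\varepsilon$ for all $x$.

*Step 2: the selected letters.* For a word $t$ of length $k\ge0$,
$$\varphi_t(x)=\max_{z^*\in K_t}\langle z^*,x\rangle+\sum_{j\le k}\delta_j\psi_{t|j}(x)+\sum_{j>k}\delta_jM_j(x).\tag{4.4}$$
The inequality $\le$ is clear. For the reverse inequality, note that the open set and the pair $(\psi,\gamma)$ in a triple can be chosen independently. We may therefore choose at stage $k+1$ an open set on which $\langle\cdot,x\rangle$ is arbitrarily close to its maximum over $K_t$, and at every stage $j>k$ a function $\psi$ with $\psi(x)=M_j(x)$.

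Since $K_{\beta|k}\subset K_{\beta|(k-1)}$, formula (4.4) gives
$$\varphi_{\beta|(k-1)}(x)-\varphi_{\beta|k}(x)\ge\delta_k\big(M_k(x)-\psi_{\beta|k}(x)\big).$$
By Lemma 3.1(i), it follows that
$$\psi_{\vartheta(x,s)|k}(x)>M_k(x)-1\qquad\forall(x,s,k)\in X\times(0,1)\times\mathbb N.\tag{4.5}$$

*Step 3: the lower estimate.* Let $x_1,\dots,x_m$ be distinct, let $c_1,\dots,c_m\in\mathbb R$, and choose signs $\gamma^{(i)}$ with $\gamma^{(i)}c_i=|c_i|$. The set $D$ separates points, and a rational vector space is not a finite union of proper subspaces. Hence there is $g\in D$ for which the numbers $g_i:=\langle g,x_i\rangle$ are distinct. Choose rationals $q_i$ with $|g_i-q_i|<|g_i-q_j|$ for all $j\ne i$. For a sufficiently large integer $N$, the functions $\psi^{(i)}:=N(2q_i\langle g,\cdot\rangle-q_i^2)\in\Psi$ satisfy
$$\psi^{(i)}(x_i)-\psi^{(j)}(x_i)=N\big((g_i-q_j)^2-(g_i-q_i)^2\big)>1\qquad\forall j\ne i.$$

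Let $k$ be such that $F_k=\{(\psi^{(i)},\gamma^{(i)}):1\le i\le m\}$. By (4.5), the pair selected for $x_i$ at stage $k$ is $(\psi^{(i)},\gamma^{(i)})$, whatever the value of $s$. Thus (4.2) and dominated convergence yield
$$\lim_{n\to\infty}\int_0^1\langle z^*_{\vartheta(x_i,s)},e_{k,n}\rangle\,ds=\theta\gamma^{(i)}\qquad(i=1,\dots,m).$$
Together with (3.1) and (4.3), this gives
$$\Big\|\sum_ic_iT(x_i)\Big\|\ge\liminf_{n\to\infty}\sum_ic_i\langle T(x_i),e_{k,n}\rangle\ge(\theta-\varepsilon)\sum_i|c_i|.$$
Since $\theta-\varepsilon=1-2\varepsilon$, the mapping $(1+\varepsilon)^{-1}T$ satisfies (ii). □

We now return to the set (1.2). No relation among the three constants can rescue [18, Lemma 2.2] in a separable nonreflexive space.

**COROLLARY 4.1.** *Let $X$ be separable and nonreflexive, and let $r,\sigma,\delta>0$. Then there is a maximally monotone mapping $T:X\to X^*$ with bounded range for which the set (1.2) equals $\{(\bar x,\bar x^*)\}$ at some graph point $(\bar x,\bar x^*)$. If $X$ contains an isomorphic copy of $\ell_1$, this can be arranged at all graph points simultaneously.*

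*Proof.* Multiply the mapping of Theorem 4.1, or that of Theorem 4.2 with $\kappa=\frac12$, by $\delta+\sigma r$. Take $\bar x=0$ in the first case and any $\bar x$ in the second. If $0<\|x-\bar x\|<r$ and $j\in J(x-\bar x)$, then $\|j\|<r$, so $\|T(x)+\sigma j-T(\bar x)\|>\delta$. □

Although convex subdifferentials are locally maximally monotone, operators with discrete graphs can be found arbitrarily close to them in the following sense.

**COROLLARY 4.2.** *Let $X$ be separable and contain an isomorphic copy of $\ell_1$, let $g:X\to\mathbb R$ be convex and Lipschitz, and let $\varepsilon>0$. Then there is a maximally monotone mapping $T:X\to X^*$, all of whose graph points are isolated, such that*
$$T(x)\in\partial_\varepsilon g(x)+\varepsilon B_{X^*}\qquad\forall x\in X.$$

*Proof.* Take a dense sequence $\{y_i\}$ in $X$ and $y_i^*\in\partial g(y_i)$. The family $A_\beta:=g(y_{\beta_1})+\langle y^*_{\beta_1},\cdot-y_{\beta_1}\rangle$ is admissible, and its supremum is $g$. Lemma 3.1 with $\eta_1=\varepsilon$ gives a monotone selection $S$ of $\partial_\varepsilon g$. Since $a_\beta^*$ depends only on $\beta_1$, Lemma 3.1(ii) and dominated convergence show that $S$ is norm continuous.

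Let $T_0$ be given by Theorem 4.2 with $\kappa=\frac12$. Then $T:=S+\varepsilon T_0$ is monotone and norm-to-weak\* continuous, and $\liminf_{y\to x,\,y\ne x}\|T(y)-T(x)\|\ge\varepsilon$ for every $x$. □

*Remark.* By Proposition 2.1, none of our examples is a convex subdifferential. They delimit the operator lemma of [18], but they do not rule out Banach space versions of [18, Theorem 4.2]. We also leave undecided whether an everywhere defined maximally monotone mapping can have a uniformly discrete graph on a separable space that has nonseparable dual and contains no copy of $\ell_1$. In that case Theorem 4.2 excludes only the stronger property (1.3).

## 5. Local maximality of linear relations.

A *linear relation* is a multifunction whose graph is a linear subspace of $E$. The space $X$ is *quasi-reflexive* if $\dim(X^{**}/X)<\infty$. Separability is no longer assumed.

The following lemma gives infinitely many mutually orthogonal copies of the triangular system in James's criterion for nonreflexivity [7]. Closely related systems were used by Davis and Johnson [3]. We include a proof of the form we need.

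**LEMMA 5.1.** *If $X$ is not quasi-reflexive, then for each $k\in\mathbb N$ there are bounded sequences $\{x_{k,n}\}_{n\ge k}\subset X$ and $\{f_{k,n}\}_{n\ge k}\subset X^*$ such that*
$$\langle f_{l,m},x_{k,n}\rangle=\begin{cases}1&\text{if }l=k\text{ and }m\le n,\\0&\text{otherwise.}\end{cases}\tag{5.1}$$

*Proof.* An infinite biorthogonal system in $X^{**}/X$ provides $\xi_k\in X^{**}$ and $\tau_k\in X^{***}$ with $\tau_k|_X=0$, $\tau_k(\xi_k)=1$, and $\tau_l(\xi_k)=0$ for $l\ne k$. These relations persist when an element of $X$ is subtracted from $\xi_k$. At stage $n=1,2,\dots$, apply Helly's lemma three times.

(a) Subtract an element of $X$ from $\xi_n$ so that $\xi_n$ vanishes on all $f_{l,m}$ with $m<n$.

(b) For $l\le n$, choose $f_{l,n}$ of norm at most $\|\tau_l\|+1$ that agrees with $\tau_l$ on $\xi_1,\dots,\xi_n$ and on all $x_{k,m}$ with $m<n$.

(c) For $k\le n$, choose $x_{k,n}$ of norm at most $\|\xi_k\|+1$ that agrees with $\xi_k$ on all $f_{l,m}$ with $m\le n$.

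If $m>n$, then $\langle f_{l,m},x_{k,n}\rangle=\tau_l(x_{k,n})=0$. If $m\le n$, the pairing equals $\xi_k(f_{l,m})$. This is $\tau_l(\xi_k)$ when $k\le m$. When $k>m$, it is zero by (a), and in that case $k\ne l$. □

**THEOREM 5.1.** *For a Banach space $X$, the following statements are equivalent:*

(i) *$X$ is quasi-reflexive.*

(ii) *Every maximally monotone linear relation $T:X\rightrightarrows X^*$ is locally maximally monotone at every point of its graph.*

(iii) *For every such $T$, some graph point has a bounded neighborhood $V$ such that $\operatorname{gph}(T)\cap V$ is a maximal monotone subset of $V$.*

*Proof.* The implication (ii)⇒(iii) is clear.

(i)⇒(ii). Let $M:=\operatorname{gph}(T)$. Equip $\widehat E:=X^{**}\times X^*$ with the maximum norm. The natural extension of $[\cdot,\cdot]$ identifies $\widehat E$ with the dual of $E$, and the dual norm dominates the maximum norm.

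For $z\in\widehat E$, let $p(z)$ be the least constant $p\ge0$ such that $|[z,a]|\le2p\sqrt{Q(a)}$ for all $a\in M$, with $p(z)=+\infty$ if there is none. Then $p$ is a seminorm on the subspace $Z:=\{p<+\infty\}$. Maximizing along each line of $M$ through the origin gives
$$p(z)^2=\sup_{a\in M}\{[z,a]-Q(a)\}.$$
For $c\in E$ the right-hand side is $Q(c)-\inf_{a\in M}Q(a-c)$. By maximality,
$$p(c)^2\ge Q(c)\quad\forall c\in E,\quad\text{with equality only if }c\in M.\tag{5.2}$$
By (i), $Z=(Z\cap E)\oplus F$ for a finite dimensional subspace $F$ with $F\cap E=\{0\}$. Since $d(\cdot,E)$ is a norm on $F$, there is $L\ge1$ such that
$$\|f\|+p(f)\le(L-1)\,d(f,E)\qquad\forall f\in F.\tag{5.3}$$

Let $R:=7L$. We claim that every $b\in B_E$ related to $M\cap RB_E$ belongs to $M$. The quadratic form $Q$ is nonnegative on $M$ and hence convex there, and the indicator function of $RB_E$ is continuous at $0\in M$. The Fenchel duality theorem therefore gives $z\in\widehat E$ such that, with $\rho:=\|z-b\|$,
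$$p(z)^2+R\rho\le\sup_{a\in M\cap RB_E}\{[b,a]-Q(a)\}\le Q(b)\le1.\tag{5.4}$$
In particular, $p(z)\le1$ and $L\rho\le1$. Write $z=c+f$ with $c\in Z\cap E$ and $f\in F$. Since $d(f,E)=d(z,E)\le\rho$, inequality (5.3) gives $p(f)\le L\rho$ and $\|c-b\|\le L\rho$. Using (5.2) and (5.4), we obtain
$$Q(b)-3L\rho\le Q(c)\le p(c)^2\le(p(z)+L\rho)^2\le p(z)^2+3L\rho\le Q(b)-4L\rho.$$
Hence $\rho=0$. Now (5.4) gives $p(b)^2\le Q(b)$, and $b\in M$ by (5.2). This proves the claim. By scaling and translation along $M$, (2.1) holds with $C=R+1$, and Lemma 2.1 yields (ii).

(iii)⇒(i). Suppose that $X$ is not quasi-reflexive, and take the sequences of Lemma 5.1. Let $Y$ be the closed linear span of all the $x_{k,n}$, and put $g_{k,n}:=f_{k,n}+f_{k,n+1}$. By (5.1) and boundedness, $\langle g_{k,n},y\rangle\to0$ as $n\to\infty$ for each $y\in Y$. Moreover,
$$\langle g_{k,m},x_{k,n}\rangle+\langle g_{k,n},x_{k,m}\rangle=2\qquad\forall m,n\ge k,\tag{5.5}$$
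which is the triangular identity behind the examples in [1, 5, 17].

For odd $k$, let $C_k:=\sup_n\|x_{k,n}\|$, and choose $t_k>0$ so small that
$$b_k=(u_k,u_k^*):=t_k(x_{k+1,k+1},f_{k+1,k+1})$$
has norm at most $1/k$. Put
$$a_{k,n}:=b_k+\Big(-\frac{t_k^2}{kC_k}\,x_{k,n},\ kC_k\,g_{k,n}\Big)\qquad(n\ge k).$$
By (5.1) and (5.5), $[a_{k,n},a_{k,m}]=2t_k^2-2t_k^2=0$, and $[a_{k,n},a_{l,m}]=0$ for distinct odd $k,l$. Hence $Q$ vanishes on the linear span of all the $a_{k,n}$ together with $\{0\}\times Y^\perp$.

By Zorn's lemma, this span lies in a subspace $M$ that is maximal among the subspaces on which $Q\ge0$. If $b$ is related to $M$, then $Q\ge0$ on $M+\mathbb Rb$, so $b\in M$. Thus $M$ is the graph of a maximally monotone linear relation.

Let $a=(y,y^*)\in M$. Since $Q\ge0$ on $a+(\{0\}\times Y^\perp)$, we have $y\in Y$. Expanding $Q(a-a_{k,n})\ge0$ gives
$$0\le Q(a-b_k)+\frac{t_k^2}{kC_k}\langle y^*-u_k^*,x_{k,n}\rangle-kC_k\langle g_{k,n},y-u_k\rangle-t_k^2.$$
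Letting $n\to\infty$, we obtain
$$Q(a-b_k)\ge t_k^2\Big(1-\frac{\|a-b_k\|}{k}\Big)\qquad\forall a\in M.\tag{5.6}$$
In particular, $b_k\notin M$.

Let $V$ be a bounded neighborhood of any $a_0\in M$. For all large odd $k$, we have $a_0+b_k\in V\setminus M$ and $\operatorname{diam}V\le k$. Applying (5.6) to $a-a_0$ for $a\in M\cap V$ shows that $a_0+b_k$ is related to $M\cap V$. Hence (iii) fails. □

For example, James's space is separable, nonreflexive, and quasi-reflexive. On it, every maximally monotone linear relation is locally maximally monotone, whereas Theorem 4.1 gives a bounded, everywhere defined, maximally monotone mapping with an isolated graph point.
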